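# A Short Proof of Mean Field Convergence for Large WDM Passive Optical Networks without Switch Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antunes, Fricker, Robert and Roberts model a WDM passive optical network as a polling system with $N$ queues and about $sN$ servers, at most one of which may attend a given queue. For identical Markovian queues of load $\rho<s<1$, with no switch overhead and independent geometric initial contents, they prove that with high probability many servers stay idle throughout any finite time interval. The queues then decouple. Their proof uses tightness in the Skorokhod space. We obtain the same theorem by counting arrivals, using Markov's inequality and the weak law of large numbers at time $0$. The count also gives an exponential error bound, and it applies to independent, stationary ergodic traffic that need not be Markovian or homogeneous. For the homogeneous Markovian system we also prove the exact stability condition at finite $N$.

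## 1. Introduction

In a passive optical network (PON), users send upstream traffic through optical network units (ONUs) that share one fibre. With wavelength division multiplexing (WDM) the fibre carries several channels, and an ONU with a tunable transmitter can use any one of them at a time. The wavelengths thus act as the servers of a polling system in which no queue can hold two servers.

Antunes, Fricker, Robert and Roberts [1] study this system when the numbers of ONUs and wavelengths grow in proportion. Their capacity formulas rest on the assumption that the ONUs become independent. Their convergence theorem [1, Proposition 6 and Corollary 2] establishes this independence for homogeneous Markovian traffic, geometric initial queue lengths and zero switch overhead. That theorem is the subject of the present paper. The case of positive overhead is an assumption in [1] and is not treated here.

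*Related work.* The proof in [1], the only one we know of, compares the polling system with $N$ independent $M/M/1$ queues. It bounds the modulus of continuity of the proportion of non-empty queues through laws of large numbers for the arrival and service processes. It then deduces tightness, identifies the limit points and passes to the supremum. We keep the comparison, which is due to [1], and replace all the later steps.

Bounding a maximum by an expected number of upcrossings is a classical idea that goes back to Rice [11]. The closest queueing estimate we know is that of Luczak and McDiarmid [10, Lemma 2.5]. They extend an equilibrium bound for the supermarket model over a time interval, using a time grid and a Chernoff bound on the arrivals in each cell. The argument below needs neither. Propagation of chaos in polling networks with switchover times was studied by Delcoigne and Fayolle [5]. Antunes, Fricker and Roberts [2] conjecture a stability condition for polling with both server limits and limited service, and Brandt and Brandt [4] give stability conditions for a processor sharing counterpart.

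*Counting arrivals.* For the number of non-empty queues to climb from $a$ to $b$, at least $b-a$ customers must each arrive while $a$ or more *other* queues are non-empty. When the queues are independent and stationary, an arriving customer sees the other queues in equilibrium. If $a/N$ exceeds the load by a fixed amount, the mean number of such customers in a bounded interval is therefore $o(N)$. This is too few for a climb of order $N$.

Section 2 defines the model and Section 3 proves the convergence theorem. Section 4 proves the stability condition that accompanies it in [1], where no separate argument is given. Section 5 applies the count to general traffic, and Section 6 concludes.

## 2. The multiserver polling system

### 2.1. Notation and assumptions

There are $N$ queues and $S_N$ servers, with
$$\lim_{N\to+\infty} S_N/N=s\in(0,1).$$
We take $N$ large enough that $1\le S_N<N$. Each queue receives a Poisson stream of customers of rate $\lambda$, service times are exponential with rate $\mu$, and $\rho=\lambda/\mu$. The arrival streams, the service times and the initial state are independent.

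A queue is attended by at most one server. On completing a service, a server moves instantly to a queue drawn uniformly from those that are non-empty and unattended. It is idle only while there is no such queue. The queue just served, if still non-empty, may either take part in the draw or be chosen only when no other is available. Our results hold under both conventions.

Let $Q_n(t)$ be the length of queue $n$ at time $t$. Let $I_n(t)$ be $1$ if that queue is attended and $0$ otherwise. The process $X(t)=(Q_n(t),I_n(t))_{1\le n\le N}$ is Markov. All paths are taken right-continuous.

We say that the system has a *geometric start* if the $Q_n(0)$ are independent and $\mathbb P(Q_n(0)=k)=(1-\rho)\rho^k$ for $k\ge0$. If more than $S_N$ queues are initially non-empty, the servers may be placed at any $S_N$ of them.

### 2.2. The system with private servers

Assume $\rho<1$ and a geometric start. Keep the same customers, arrival times and service times, but give each queue a server of its own. The resulting queue lengths $L_n(t)$ are independent stationary $M/M/1$ processes. Put
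$$\widetilde X(t)=\big(L_n(t),\mathbf 1_{\{L_n(t)>0\}}\big)_{1\le n\le N},\qquad B(t)=\sum_{n=1}^N\mathbf 1_{\{L_n(t)>0\}}.$$
The variable $B(0)$ is binomial with parameters $N$ and $\rho$.

As long as at most $S_N$ queues are non-empty, the polling system serves all of them, just as the private servers do. Hence
$$X(t)=\widetilde X(t)\ \text{ for all } t\le T\qquad\text{on the event }\Big\{\sup_{0\le t\le T}B(t)\le S_N\Big\}.\tag{1}$$

## 3. Proof of mean field convergence

The count uses three properties of the system with private servers. In the model above they hold with $\Lambda=\lambda N$.

- **(P1)** The $N$ queues, each taken together with its arrival stream, are independent.
- **(P2)** The probability that a given queue is non-empty does not depend on time, and the total number of arrivals in $(0,T]$ has mean $\Lambda T$.
- **(P3)** Almost surely, the number $B(t)$ of non-empty queues is a step function that increases only at arrivals, one unit at a time.

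**Proposition 1.** *Under (P1)–(P3), for all integers $a<b$ and all $T\ge0$,*
$$\mathbb P\Big(\sup_{0\le t\le T}B(t)\ge b\Big)\le\Big(1+\frac{\Lambda T}{b-a}\Big)\,\mathbb P\big(B(0)\ge a\big).\tag{2}$$

*Proof.* Let $p=\mathbb P(B(0)\ge a)$. Call an arrival at queue $n$ *crowded* if at least $a$ of the other queues are non-empty at that instant. Let $K$ be the number of crowded arrivals in $(0,T]$, over all queues.

By (P1), conditioning on the arrival times at queue $n$ does not change the law of the other queues. By (P1) and (P2), each of these arrivals is then crowded with conditional probability at most $p$. Thus $\mathbb E(K)\le\Lambda Tp$.

If $B$ starts below $a$ and reaches $b$ by time $T$, then by (P3) it makes each of the steps $a\to a+1,\ \dots,\ b-1\to b$. Each of these steps occurs at a crowded arrival, so $K\ge b-a$. By Markov's inequality, the left side of (2) is at most
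$$p+\mathbb P(K\ge b-a)\le p+\frac{\Lambda Tp}{b-a}.\qquad\square$$

The next statement is Proposition 6 of [1]. That proposition asserts the existence of a suitable $\varepsilon$, and any value below $s-\rho$ will do.

**Proposition 2.** *Suppose that $\rho<s$ and that the system has a geometric start. For every $T\ge0$ and every $\varepsilon\in(0,s-\rho)$,*
$$\lim_{N\to+\infty}\mathbb P\Big(\sup_{0\le t\le T}\sum_{n=1}^N\mathbf 1_{\{Q_n(t)>0\}}<S_N-\varepsilon N\Big)=1.$$

*Proof.* Fix $r\in(\rho,s-\varepsilon)$ and apply (2) with $a=\lceil rN\rceil$ and $b=\lceil S_N-\varepsilon N\rceil$. Since $(b-a)/N\to s-\varepsilon-r>0$, the factor $1+\lambda NT/(b-a)$ stays bounded. Since $r>\rho$, the weak law of large numbers gives $\mathbb P(B(0)\ge a)\to0$.

So, with probability tending to $1$, we have $B(t)<S_N-\varepsilon N$ for all $t\le T$. On this event $Q_n=L_n$ on $[0,T]$ for every $n$, by (1). $\square$

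This proof also shows that $\mathbb P(X=\widetilde X\text{ on }[0,T])\to1$, which is the mean field property in [1, Corollary 2]. The proof of convergence is therefore complete.

An explicit rate follows from Hoeffding's inequality [6, Theorem 1]: if $Z$ is a sum of $N$ independent variables with values in $[0,1]$, then $\mathbb P(Z\ge\mathbb E(Z)+x)\le e^{-2x^2/N}$ for $x\ge0$.

**Corollary 1.** *Suppose that $N\rho<S_N$ and that the system has a geometric start. The total variation distance between the law of $(X(t),\,0\le t\le T)$ and that of $N$ independent stationary $M/M/1$ queues is at most*
$$(1+\lambda NT)\,\exp\big(-2N(S_N/N-\rho)^2\big).$$
*If $\rho<s$, this tends to $0$ for fixed $T$, and also for $T=e^{\alpha N}$ with $\alpha<2(s-\rho)^2$.*

*Proof.* By (1), the distance is at most $\mathbb P(\sup_{t\le T}B(t)\ge S_N+1)$. Apply (2) with $a=S_N$ and $b=S_N+1$, and then Hoeffding's inequality to $B(0)$. $\square$

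## 4. Traffic capacity

Corollary 2 of [1] adds that $\rho<s$ is the stability condition in the limit. The limiting $M/M/1$ queues are indeed stable when $\rho<s$, but an estimate on a finite time interval does not decide the stability of the finite systems. We settle this stronger reading too. Nothing in Section 3 depends on it.

**Proposition 3.** *The process $(X(t))$ of Section 2.1 is positive recurrent if and only if $N\rho<S_N$. In particular, for all large $N$, it is positive recurrent if $\rho<s$ and is not if $\rho>s$.*

*Proof.* Write $S=S_N$. The states are the vectors $(q_n,i_n)$ with $i_n\le q_n$ and $\sum_n i_n=\min(S,|\{n:q_n>0\}|)$. Each state communicates with the empty state, and the total jump rate is at most $R=N\lambda+S\mu$.

Suppose the process is positive recurrent, with invariant law $\pi$. It empties at arbitrarily large times, so the long-run arrival and departure rates agree. Since $\pi$ charges the empty state, $N\lambda=\mu\,\mathbb E_\pi(\sum_n I_n)<\mu S$.

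Conversely, suppose $\gamma=\mu S/N-\lambda>0$, and let $\Omega$ be the generator. We use Foster's criterion [12, Chapter 8]: an irreducible process with bounded jump rates is positive recurrent if some function $f\ge0$ has $\Omega f$ finite everywhere and at most $-1$ outside a finite set.

Set $\kappa=1$ if the queue just served takes part in the draw, and $\kappa=0$ otherwise. Put $c=N-S+\kappa$, so that $1\le c\le N$. Consider a state with $q_n\ge2$, and let $w\le N-S$ be the number of non-empty unattended queues.

- If $i_n=0$, all $S$ servers are busy. Each finishes at rate $\mu$ and then picks queue $n$ with probability at least $1/(w+\kappa)\ge1/c$.
- If $i_n=1$, the server of queue $n$ finishes at rate $\mu$. It stays if $w=0$, and otherwise leaves with probability $w/(w+\kappa)\le(N-S)/c$.

In both cases $\Omega i_n\ge\mu(S-Ni_n)/c$. Also $\Omega q_n=\lambda-\mu i_n$. We cancel the terms in $i_n$ by a bounded correction, as in the perturbed Lyapunov function method [7]. The function $y_n=q_n-ci_n/N$ is non-negative and satisfies
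$$\Omega y_n\le-\gamma\qquad\text{whenever }q_n\ge2.$$

The jumps of $y_n$ have size at most $1$. Hence $\Omega y_n\le R$ and $\Omega(y_n^2)\le2y_n\Omega y_n+R$ in every state. Since $y_n\le1$ when $q_n\le1$, it follows that
$$\Omega\Big(\sum_{n=1}^N y_n^2\Big)\le-2\gamma\sum_{n=1}^N y_n+N(2\gamma+3R).$$
As $y_n\ge q_n-1$, the right side is at most $-1$ outside a finite set. $\square$

## 5. General stationary traffic

Section 4.1 of [1] leaves the mean field property unproved for general traffic and for ONUs with several queues. Proposition 1 uses no Markov property, so it gives decoupling over finite intervals in this setting as well.

We keep zero overhead and one transmitter per ONU. Work reaches ONU $n$ according to a stationary ergodic marked point process with finite rate $\lambda_n$ and load $\rho_n<1$. A batch counts as one arrival. The $N$ inputs are independent. An ONU may have any number of internal queues, with any grant limits and service order. We require only that, whenever at most $S_N$ ONUs hold work, each of them transmits at unit rate. Let $W_n(t)$ be the total workload of ONU $n$.

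We use the standard description of the single server queue ([9]; see also [3, Chapter 2]). With a private wavelength, ONU $n$ has a finite stationary workload $V_n(t)$, which is a function of its own input and satisfies $\mathbb P(V_n(t)>0)=\rho_n$.

**Proposition 4.** *Under these assumptions, suppose that $\sum_n\rho_n<S_N$, and that the network starts either empty or with $W_n(0)=V_n(0)$ for all $n$. Let $U_1,\dots,U_N$ be the independent workload processes obtained from the same start with private wavelengths. Then*
$$\mathbb P\big(W_n=U_n\text{ on }[0,T]\text{ for all }n\big)\ \ge\ 1-\Big(1+T\sum_n\lambda_n\Big)\exp\Big(-\frac2N\Big(S_N-\sum_n\rho_n\Big)^2\Big).$$

*Proof.* Let $B(t)=\sum_n\mathbf 1_{\{V_n(t)>0\}}$. Properties (P1) and (P2) hold with $\Lambda=\sum_n\lambda_n$. A stationary point process of finite rate almost surely has no point at a given time. By independence, two ONUs almost surely never have simultaneous arrivals, and (P3) follows.

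The workload of a single server queue is non-decreasing in its initial value, by Lindley's recursion [8], so $U_n\le V_n$. On the event $\{\sup_{t\le T}B(t)\le S_N\}$, at most $S_N$ of the $U_n$ are therefore positive at any time in $[0,T]$. As in (1), $W_n=U_n$ on $[0,T]$ for all $n$. Apply (2) with $a=S_N$ and $b=S_N+1$, and then Hoeffding's inequality. $\square$

As an illustration, take $100$ ONUs of load $0.2$ sending 1000 byte packets over $50$ wavelengths of 1 Gb/s. This is a configuration simulated in [1], with the overhead removed. The total arrival rate is $2500$ packets per millisecond. The probability that any ONU has to wait for a wavelength during the first millisecond is at most $2501\,e^{-18}<4\times10^{-5}$.

## 6. Conclusion

Without switch overhead, ONUs interact only when more of them are active than there are wavelengths. Inequality (2) bounds the probability that this happens during a time interval in terms of a tail probability at time $0$. The convergence theorem of [1] follows with no compactness argument and no limit theorem for processes, and the same inequality covers independent stationary ergodic traffic.

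With positive overhead, wavelengths are also occupied by visits to empty ONUs, and the comparison (1) fails. Justifying the mean field assumption in that case requires a different argument.
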